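\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Vio}{\mathrm{Violation}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\oo}{\mathbf{o}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bbe}{\boldsymbol{\beta}}
\newcommand{\bga}{\boldsymbol{\gamma}}

\begin{document}
\title{The Limits of Lagrangian Constrained Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
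\institute{}
\maketitle

\begin{abstract}
In online learning with adversarial rewards and a stochastic long term
constraint, the Lagrangian exponentially weighted average (LEWA) algorithm of
Mahdavi, Yang and Jin has $O(\sqrt T)$ regret and $O(T^{3/4})$ constraint
violation. Later algorithms reduce the violation to $\widetilde O(\sqrt T)$. We
prove two lower bounds, against adaptive rewards, that show what a Lagrangian
algorithm must give up for this improvement. First, if the learning rates are
fixed in advance, the bounds of LEWA are optimal up to constants among
\emph{all} rules for choosing the multiplier from the past, including rules
that know the constraint. Second, we consider arbitrary learners that receive
the same information as LEWA: the Lagrangian reward vector and the constraint
value of their own decision. If such a learner has $\widetilde O(\sqrt T)$
regret on every interval of rounds, the best violation it can guarantee with
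polynomially many actions is $\widetilde\Theta(T^{5/8})$. Learners that see
rewards and constraints separately attain $\widetilde O(\sqrt T)$. In both
cases we determine the whole trade-off between regret and violation.
\end{abstract}

\section{Introduction}

A transmitter that maximizes throughput on a power budget, or a platform that
places advertisements subject to a revenue target, plays a repeated game with
two objectives. It wants small \emph{regret} against the best fixed decision
that meets the constraint. It also wants small \emph{violation}, the total
amount by which its own decisions miss the constraint.

The usual way to handle two objectives is to put a price on one of them. In
round $t$ the learner chooses a multiplier $\lambda_t$, merges the reward
vector $\rr_t$ and the random constraint vector $\cc_t$ into
$\rr_t+\lambda_t\cc_t$, and passes the sum to an unconstrained algorithm.
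Mahdavi, Yang and Jin~\cite{MYJ} did this with exponential weights. Their
algorithm, LEWA, has $O(\sqrt T)$ regret and $O(T^{3/4})$ violation over $T$
rounds, and they asked whether the second bound can be improved.

It can. Without assuming strict feasibility, violation $\widetilde O(\sqrt T)$
is now attainable in two ways. One replaces the multiplier by confidence
sets~\cite{SCMG,BCCF,SKCMG}. The other keeps the multiplier, but changes both
its update and the primal learning rate~\cite{YLL,Agg}. This leaves two
questions about the Lagrangian approach itself. Would a better multiplier alone
have been enough? And is anything lost by merging $\rr_t$ and $\cc_t$ into one
vector?

The contributions of this paper are the following.
1) We prove that no choice of multipliers improves on LEWA. With four actions
and any schedule of learning rates, regret $R$ forces violation
$\Omega(T/\sqrt R)$, and this is tight. If the rates are chosen adaptively,
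violation $\widetilde O(\sqrt T)$ forces them down to $\widetilde O(1/T)$ in a
constant fraction of the rounds.
2) We prove an information theoretic lower bound for every learner that uses
only Lagrangian feedback, whatever its primal and dual updates. Regret $R$ on
every interval forces violation $\widetilde\Omega(T^{3/4}R^{-1/4})$. In
particular, nearly optimal violation forces nearly linear regret on some
interval.
3) We give a Lagrangian algorithm that matches this bound up to logarithmic
factors.
At regret of order $\sqrt T$ the picture is as follows.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Learners & Regret guarantee & Violation\\
\hline
scheduled rates, any multipliers & $O(\sqrt T)$, whole game
 & $\Theta(T^{3/4})$, Section~\ref{sec:mult}\\
all, with Lagrangian feedback & $\widetilde O(\sqrt T)$, every interval
 & $\widetilde\Theta(T^{5/8})$, Section~\ref{sec:feed}\\
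all, with separate feedback & $\widetilde O(\sqrt T)$, every interval
 & $\widetilde O(\sqrt T)$, as in \cite{SKCMG}\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Notations.} We write $\Delta_K$ for the probability simplex,
$\one$ for the all ones vector, $\circ$ for the entrywise product,
$\|\cdot\|$ for the Euclidean norm, and $[a]_+=\max(a,0)$. Scalar functions act
on vectors entrywise. A tilde over $O$, $\Omega$ or $\Theta$ hides powers of
$\ln(KT)$.

\section{Statement of the Problem}

There are $K$ actions and a known threshold $c_0\in[0,1]$. In round $t$ the
learner chooses a decision $\p_t\in\Delta_K$ and a multiplier $\lambda_t\ge0$.
The adversary, who sees these choices and the past, picks $\rr_t\in[0,1]^K$.
Then $\cc_t\in[0,1]^K$ is drawn independently from a fixed distribution with
mean $\cc$. For a deterministic learner $(\p_t,\lambda_t)$ is a function of the
past, so this is the usual adaptive adversary.

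A decision $\p$ is \emph{feasible} if $\p^\top\cc\ge c_0$, and we assume that
one exists. An \emph{instance} consists of $c_0$, the distribution of $\cc_t$,
and a strategy for the adversary. For an interval $I$ of rounds, let
\[
\Reg_I=\max_{\p\ \mathrm{feasible}}\E\sum_{t\in I}(\p-\p_t)^\top\rr_t,
\qquad
\Vio_T=\E\Big[\sum_{t=1}^T(c_0-\p_t^\top\cc)\Big]_+ .
\]
We write $\Reg_T$ when $I$ is the whole game. Our lower bounds clearly remain
true if the maximum is moved inside the expectation.

The \emph{Lagrangian feedback} of round $t$ is the pair
\[
\y_t=\rr_t+\lambda_t\cc_t,\qquad g_t=c_0-\p_t^\top\cc_t .
\]
For every $\p$ it satisfies
\begin{equation}\label{eq:split}
(\p-\p_t)^\top\y_t=(\p-\p_t)^\top\rr_t+\lambda_tg_t
+\lambda_t(\p^\top\cc_t-c_0),
\end{equation}
and the last term has nonnegative conditional mean when $\p$ is feasible. LEWA
starts from $\lambda_1=0$ and uses
\begin{align}
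\p_t&\propto\exp\Big(\eta_t\sum_{s<t}\y_s\Big),\label{eq:primal}\\
\lambda_{t+1}&=[(1-\delta\mu)\lambda_t+\mu g_t]_+,\label{eq:dual}
\end{align}
with $\eta_t=\mu=2\delta$ constant and of order $T^{-1/2}$. We study two
classes of learners that contain it.

A \emph{generalized LEWA} plays (\ref{eq:primal}), but $\eta_t\ge0$ and
$\lambda_t\ge0$ may be any measurable functions of $(\rr_s,\cc_s)_{s<t}$ and a
random seed. The multipliers need not be bounded or slowly varying. The rates
are \emph{scheduled} if $\eta_1,\dots,\eta_T$ are fixed before the game.

A \emph{Lagrangian learner} chooses $(\p_t,\lambda_t)$ as any measurable
function of $(\y_s,g_s)_{s<t}$ and a random seed. Only its information is
restricted.

\section{Related Works}

Mannor, Tsitsiklis and Yu~\cite{MTY} showed that sublinear regret and violation
are incompatible for adversarial long term constraints. The stochastic model
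above is from~\cite{MYJ}. For a fixed convex constraint, Jenatton et
al.~\cite{JHA} obtained regret $O(R)$ and violation $O(T/\sqrt R)$ by tuning
the primal and dual steps separately. For stochastic constraints, $O(\sqrt T)$
bounds hold under Slater's condition~\cite{YNW} or with bounded Lagrange
multipliers~\cite{WYN}, with constants that depend on these assumptions.

Two recent papers remove the assumptions, building on the exponential potential
of Sinha and Vaze~\cite{SV}. At regret $O(\sqrt T)$, Yu, Lee and Lee~\cite{YLL}
obtain violation $O(\sqrt T\ln T)$. Aggarwal~\cite{Agg} obtains
$O(\sqrt{T\ln T})$ and allows adaptive adversaries. Applied to our problem,
both algorithms are Lagrangian learners, and both shrink the primal step as the
multiplier grows. Aggarwal also proves an $\Omega(\sqrt{T\ln T})$ lower bound
for all learners under Gaussian noise. To our knowledge no larger bound was
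known for either of our classes. Polynomial lower bounds do exist for
particular algorithms under adversarial constraints~\cite{BMV}.

Confidence set methods~\cite{SCMG,BCCF} restrict play to an optimistic estimate
of the feasible set. Stradi et al.~\cite{SKCMG} combine this with the fixed
share update~\cite{HW}, and our algorithm borrows that combination. Regret on
intervals was studied in~\cite{HS,DGS}. It is used as a tool for primal-dual
methods in~\cite{CCK,BCC}, where it is measured on the Lagrangian payoffs. We
measure it on the true rewards.

Our first proof views the multiplier as a control whose effect is corrupted by
multiplicative noise; see~\cite{RS} for other limits on such controls. It uses
the classical potential argument for transience in three dimensions. The second
proof ends with the hidden arm argument of Auer et al.~\cite{ACFS}.

\section{Regret Minimization with Arbitrary Multipliers}\label{sec:mult}

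Suppose that the rewards favor some actions and that the constraint favors the
others by a small margin $\epsilon$. To keep the two groups balanced, the
multiplier has to be of order $1/\epsilon$ on average, and it then amplifies
the noise in $\cc_t$. One might hope to cancel this noise by choosing later
multipliers well. With scalar noise $\pm1$ a doubling strategy does so. We show
that nothing of the kind works when the noise has three dimensions.

\begin{theorem}\label{thm:mult}
Let $68/T\le\eta\le1$. There is an instance with $K=4$ on which every
generalized LEWA satisfies
\[
\Reg_T+\frac{132}{\sqrt\eta}\,\Vio_T\ \ge\ 2^{-11}\Big(\frac T{32}-N_\eta\Big),
\]
where $N_\eta$ is the expected number of rounds with $\eta_t<\eta$.
\end{theorem}

The instance depends only on $\eta$, so the algorithm may know it completely.
The proof needs two lemmas.

\begin{lemma}\textnormal{[Transience]}\label{lem:trans}
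Let $\bxi_1,\bxi_2,\dots$ be independent, rotationally symmetric random vectors
in $\mathbb R^3$, and let $b_t$ be a real measurable function of
$\bxi_1,\dots,\bxi_{t-1}$. For $\hh\ne0$ and $a>0$,
\[
\Pr\Big(\exists n:\ \Big\|\sum_{t\le n}b_t\bxi_t-\hh\Big\|\le a\Big)
\le\frac a{\|\hh\|}.
\]
\end{lemma}
\begin{proof}
By Newton's shell theorem, the average of $1/\|\cdot-\hh\|$ over the sphere
with center $\x$ and radius $\varrho$ is $1/\max(\varrho,\|\x-\hh\|)$. Hence
every spherical average of $f(\x)=\min(1,a/\|\x-\hh\|)$ is at most the value of
$f$ at the center. So $f(\sum_{t\le n}b_t\bxi_t)$ is a nonnegative
supermartingale, and it reaches $1$ with probability at most $f(0)$. \qed
\end{proof}

Let $\nu$ be the distribution on $\mathbb R^3$ with density $\psi^2$, where
$\psi(\x)=A[1-\|\x\|]_+$ and $A^2=30/(4\pi)$.

\begin{lemma}\textnormal{[Small Shifts]}\label{lem:shift}
If $\bxi_1,\dots,\bxi_n$ are independent with law $\nu$, the total variation
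distance between the laws of $(\bxi_t)_{t\le n}$ and $(\bxi_t+\hh)_{t\le n}$ is
at most $2\|\hh\|\sqrt n$.
\end{lemma}
\begin{proof}
Since $\psi$ is Lipschitz,
\[
\int(\psi(\x-\hh)-\psi(\x))^2d\x\le\int(\hh^\top\nabla\psi)^2d\x
=\frac{\|\hh\|^2}3A^2\,\frac{4\pi}3\le4\|\hh\|^2 .
\]
The affinity $F=\int\psi(\x-\hh)\psi(\x)d\x$ is therefore at least
$1-2\|\hh\|^2$. The product laws have affinity $F^n$, so their distance is at
most $\sqrt{1-F^{2n}}\le\sqrt{2n(1-F)}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mult}]
Identify $H=\{\x\in\mathbb R^4:\one^\top\x=0\}$ isometrically with
$\mathbb R^3$. Put
\[
\uu=\tfrac14\one,\qquad \vv=\tfrac12(1,1,-1,-1)^\top,\qquad
k=\lceil16/\eta\rceil,\qquad \epsilon=\frac1{64\sqrt k}.
\]
Then $\vv$ is a unit vector in $H$, $k\le17/\eta$, and $4k\le T$. Let
$c_0=1/2$, let $\bxi_t\in H$ be independent with law $\nu$, and set
\[
\cc_t=\tfrac12\one-\epsilon\vv+\tfrac14\bxi_t,\qquad
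\rr_t=\tfrac12\one+\tfrac12\vv-\tfrac1{32}(\p_t-\uu).
\]
Both vectors lie in $[0,1]^4$. We have
$c_0-\p_t^\top\cc=\epsilon\vv^\top\p_t$ and
$(\uu-\p_t)^\top\rr_t=-\frac12\vv^\top\p_t+\frac1{32}\|\p_t-\uu\|^2$. Since
$\uu$ is feasible,
\begin{equation}\label{eq:energy}
\Reg_T+\frac1{2\epsilon}\Vio_T\ge\frac1{32}\,\E\sum_{t=1}^T\|\p_t-\uu\|^2,
\end{equation}
where $1/(2\epsilon)\le132/\sqrt\eta$. It remains to show that $\p_t$ is often
far from $\uu$.

Let $\x_t$ be the orthogonal projection of $\sum_{s<t}\y_s$ onto $H$. Call
round $t$ \emph{centered} if $\|\x_t\|\le1/\eta$. By (\ref{eq:primal}),
$\eta_t\x_t$ is the projection of $\ln\p_t-\ln\uu$. If $\|\p_t-\uu\|\le1/8$,
all entries of $\p_t$ are at least $1/8$, and so
$\eta_t\|\x_t\|\le8\|\p_t-\uu\|\le1$. Thus a round that is not centered has
$\eta_t<\eta$ or $\|\p_t-\uu\|>1/8$. By (\ref{eq:energy}), it suffices to show
that at least $T/32$ rounds are not centered, in expectation.

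Consider a block of $4k$ consecutive rounds, and condition on the seed and on
everything before the block. Let $G$ be the event that the first $k$ rounds and
the last $k$ rounds of the block each contain a centered round. This event is
determined by the constraint vectors in the block. We first bound its
probability when these vectors are replaced by $\frac12\one+\frac14\bxi_t$,
with the algorithm and the rule for $\rr_t$ unchanged.

Let $\tau$ be the first centered round of the block. On $G$, let $\tau'$ be a
centered round among the last $k$, so that $2k\le\tau'-\tau\le4k$. Then
\[
\sum_{t=\tau}^{\tau'-1}\frac{\lambda_t}4\bxi_t
=\x_{\tau'}-\x_\tau-\frac{\tau'-\tau}2\vv
+\frac1{32}\sum_{t=\tau}^{\tau'-1}(\p_t-\uu).
\]
The distance from the right side to $-\frac{3k}2\vv$ is at most
$\frac2\eta+\frac k2+\frac k8\le\frac{3k}4$. Define $b_t=\lambda_t/4$ for
$t\ge\tau$ and $b_t=0$ otherwise. It is determined before $\bxi_t$ is drawn, so
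Lemma~\ref{lem:trans} gives $\Pr(G)\le1/2$.

To return to the true instance we shift each $\bxi_t$ in the block by
$-4\epsilon\vv$. By Lemma~\ref{lem:shift} this changes $\Pr(G)$ by at most
$8\epsilon\sqrt{4k}=1/4$. So with probability at least $1/4$ the block has at
least $k$ rounds that are not centered. Summing over
$\lfloor T/(4k)\rfloor\ge T/(8k)$ disjoint blocks gives $T/32$. \qed
\end{proof}

\begin{corollary}\label{cor:mult}
Let $R$ be an integer with $1\le R\le2^{-18}T$. If a generalized LEWA on four
actions has scheduled rates and $\Reg_T\le R$ on every instance, then
$\Vio_T\ge2^{-25}\,T/\sqrt R$ on some instance.
\end{corollary}
\begin{proof}
Let $\eta=1/(2R)$, and suppose that $\eta_t<\eta$ in at least $2R$ rounds. Take
$\cc_t=c_0\one$. Give reward $1$ to the first action in exactly $2R$ of those
rounds, and let all other rewards be $0$. In each of these rounds the first
action has probability at most $e/(e+3)<1/2$. The regret then exceeds $R$, a
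contradiction. Hence $N_\eta<2R$, and Theorem~\ref{thm:mult} gives
$132\sqrt{2R}\,\Vio_T\ge2^{-16}T-2R\ge2^{-17}T$. \qed
\end{proof}

At $R=O(\sqrt T)$ this matches the $O(T^{3/4})$ bound of~\cite{MYJ}. The rest
of the curve is also attained. For completeness we repeat the argument
of~\cite{MYJ}, with the two step sizes decoupled as in~\cite{JHA}.

\begin{proposition}
Let $\sqrt T\le R\le T$. The algorithm (\ref{eq:primal})--(\ref{eq:dual}) with
$\eta_t=2\delta=1/R$ and $\mu=R/T$ has $\Reg_T\le R(1+\ln K)$ and
$\Vio_T=O(T/\sqrt R+\sqrt{T\ln K})$.
\end{proposition}
\begin{proof}
The entries of $\y_t$ lie in $[0,1+\lambda_t]$. By induction
$\delta\lambda_t\le c_0$, so $|\delta\lambda_t-g_t|\le1$. The standard bounds
for exponential weights and for online gradient descent give, for all $\p$ and
all $\lambda\ge0$,
\begin{align*}
\sum_t(\p-\p_t)^\top\y_t&\le R\ln K+\frac1{4R}\sum_t(1+\lambda_t^2),\\
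\sum_t\Big((\lambda-\lambda_t)g_t+\frac{\lambda_t^2-\lambda^2}{4R}\Big)
&\le\frac{T\lambda^2}{2R}+\frac R2 .
\end{align*}
Add them, use (\ref{eq:split}), maximize over $\lambda$, and take expectations.
This yields $\Reg_T+\frac R{3T}\E[\sum_tg_t]_+^2\le R(1+\ln K)$. The claims
follow because $\Reg_T\ge-T$ and
$\E|\sum_t\p_t^\top(\cc_t-\cc)|\le\sqrt T$. \qed
\end{proof}

\begin{remark}\label{rem:rate}
Theorem~\ref{thm:mult} also says how far an adaptive rate must fall. Suppose
that a generalized LEWA guarantees $\Reg_T\le2^{-18}T$ and $\Vio_T\le V$, where
$\sqrt T\le V\le2^{-26}T$. Taking $\eta=(2^{26}V/T)^2$ gives $N_\eta\ge T/64$.
For $V=\widetilde O(\sqrt T)$ the rate is thus $\widetilde O(1/T)$ in a
constant fraction of the rounds.
\end{remark}

\section{Regret Minimization with Lagrangian Feedback}\label{sec:feed}

A rate as small as the one in Remark~\ref{rem:rate} makes exponential weights
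very slow to respond to new rewards. We now show that every Lagrangian learner
with small violation has a weakness of this kind.

The adversary can subtract from $\rr_t$ whatever advantage $\lambda_t\cc$ gives
to the feasible actions. These actions are then invisible in $\y_t$ unless
$\lambda_t$ is large. A large $\lambda_t$, however, buries the rewards in
noise. So the learner pays in regret for each useful look at the constraint.

\begin{theorem}\label{thm:feed}
Let $T\ge8$ and $R\ge1$. Let $L$ be an integer with $\sqrt{RT}\le L\le T/2$,
and let $K\ge2\lceil T/L\rceil$. Suppose that a Lagrangian learner has
$\Reg_I\le R$ on every instance and every interval $I$ of at most $L$ rounds.
Then on some instance
\[
\Vio_T\ge\frac T{3000\sqrt L\,\ln T}.
\]
\end{theorem}

\begin{proof}
\emph{The instances.} Let $m=\lceil T/L\rceil$, so that $2\le m\le2T/L$. Split
the rounds into $m$ consecutive blocks of at most $L$ rounds. Split the actions
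into $2m$ nonempty classes $(i,+1)$ and $(i,-1)$, $i=1,\dots,m$. Let $\ee_i$ be
the indicator vector of the two classes with index $i$, and let
$\vv\in\{\pm1\}^K$ list the signs of the actions. Define
\[
\Gamma(\zeta,\xi,\omega_1,\dots,\omega_m)
=\zeta\one+\xi\vv+\sum_i\omega_i\ee_i,
\]
and put $\sigma^2=1/(512\ln T)$ and $\epsilon=\sigma/(32\sqrt{L\ln T})$.

An instance is specified by an index $j\le m$ and one sign for each block. We
draw the signs independently and uniformly, and write $s$ for the sign of the
current block. Let $c_0=1/2$ and
\[
\cc_t=(\tfrac12-\epsilon)\one+\epsilon\ee_j+\Gamma\nn_t,
\]
where the $m+2$ entries of $\nn_t$ are independent $N(0,\sigma^2)$ variables
clipped to $[-\frac18,\frac18]$. Then $\cc_t\in[0,1]^K$, and the actions with
index $j$ are feasible. With $x_{t,j}=\p_t^\top\ee_j$,
\begin{equation}\label{eq:viol}
c_0-\p_t^\top\cc=\epsilon(1-x_{t,j}).
\end{equation}
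The rewards are $\rr_t=\frac12\one+a_t\dd_t$, where
\[
a_t=\min(\epsilon\lambda_t,\tfrac1{10}),\qquad
\dd_t=2s\big(\vv-(\p_t^\top\vv)\one\big)-(\ee_j-x_{t,j}\one).
\]
Since $\|\dd_t\|_\infty\le5$, we have $\rr_t\in[0,1]^K$. Also
$\p_t^\top\dd_t=0$.

We analyze the game without clipping, extending the learner arbitrarily to
unbounded feedback. The two games coincide except with probability
$(m+2)T\cdot2T^{-4}\le4/T^2$. The expected regret on a block, against any
feasible action, is therefore at most $R+1$ in the unclipped game.

\emph{What the learner sees.} Let $\kappa_t=a_t/(\epsilon\lambda_t)\in(0,1]$,
with $\kappa_t=1$ if $\lambda_t=0$. Put
$\widetilde\cc_t=\cc_t+\epsilon\kappa_t\dd_t$. Then
$\y_t=\frac12\one+\lambda_t\widetilde\cc_t$ and
$g_t=c_0-\p_t^\top\widetilde\cc_t$. Moreover,
\[
\widetilde\cc_t=(\tfrac12-\epsilon)\one+\Gamma\oo_t,\qquad
\oo_t=\nn_t+s\bal_t+\bbe_t+\bga_t,
\]
where
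\[
\bal_t=2\epsilon\kappa_t(-\p_t^\top\vv,1,0,\dots,0),\qquad
\bbe_t=\epsilon\kappa_t(x_{t,j},0,\dots,0),
\]
and $\bga_t$ is $\epsilon(1-\kappa_t)$ in the coordinate $\omega_j$ and zero
elsewhere. Thus $(\p_t,\lambda_t)$ is a function of the seed and
$\oo_1,\dots,\oo_{t-1}$, and this function depends on neither $j$ nor the
signs. Let $\mathcal G_t$ be the $\sigma$-field these variables generate. Call
round $t$ a \emph{probe} if $\kappa_t<1$. In a probe $a_t=1/10$, and in other
rounds $\bga_t=0$.

\emph{There are few probes.} Fix $j$, a block $B$, and a round $t\in B$. The
Gaussian likelihood of the signs factors over the blocks. Bayes' rule gives
$\E[s\mid\mathcal G_t]=\tanh\ell_t$, where
\[
\ell_t=\frac1{\sigma^2}\sum_{i\in B,\,i<t}\bal_i^\top(\oo_i-\bbe_i-\bga_i)
=\frac1{\sigma^2}\sum_{i\in B,\,i<t}\big(s\|\bal_i\|^2+\bal_i^\top\nn_i\big).
\]
On every path,
$\sigma^{-2}\sum_{i\in B}\|\bal_i\|^2\le8L\epsilon^2/\sigma^2=1/(128\ln T)$.
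So the first terms contribute at most $1/8$ to $|\ell_t|$. The second terms
form a martingale with conditionally Gaussian increments and total conditional
variance at most $1/(128\ln T)$. Hence $\Pr(|\ell_t|>1/4)\le2/T$.

Against an action of class $(j,s)$, the regret in round $t$ is
$a_t(1-2s\,\p_t^\top\vv+x_{t,j})$. Since $a_t$ and $\p_t$ are
$\mathcal G_t$-measurable, its expectation is at least
\[
\E\big[a_t(1-2|\tanh\ell_t|)\big]\ge\tfrac12\E a_t-\tfrac1T .
\]
Summing over $B$ gives $\E\sum_{t\in B}a_t\le2(R+2)\le6R$. The expected number
of probes in the whole game is therefore at most $60Rm\le120RT/L\le120L$.

\emph{The index $j$ stays hidden.} Let $P_j$ be the joint law of the seed, the
signs and $\oo_1,\dots,\oo_T$. Let $P_j'$ be the law obtained by deleting
$\bga_t$ from the recursion for $\oo_t$. Let $P_0$ be the law obtained by
deleting both $\bbe_t$ and $\bga_t$. Since $P_0$ does not depend on $j$ and
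$\sum_jx_{t,j}=1$, we can choose $j$ with
$\E_{P_0}\sum_tx_{t,j}\le T/m\le L$. The chain rule gives
\begin{align*}
\KL(P_0\|P_j')&=\frac1{2\sigma^2}\E_{P_0}\sum_t\|\bbe_t\|^2
\le\frac{L\epsilon^2}{2\sigma^2},\\
\KL(P_j\|P_j')&=\frac1{2\sigma^2}\E_{P_j}\sum_t\|\bga_t\|^2
\le\frac{120L\epsilon^2}{2\sigma^2}.
\end{align*}
Here $L\epsilon^2/\sigma^2\le2^{-10}$. By Pinsker's inequality and the triangle
inequality, the total variation distance between $P_0$ and $P_j$ is at most
$(1+\sqrt{120})/64\le3/16$. So
$\E_{P_j}\sum_tx_{t,j}\le(\frac12+\frac3{16})T$. Restoring the clipping adds at
most $4/T\le T/16$.

By (\ref{eq:viol}), the violation averaged over the signs is at least
$\epsilon T/4$. The same holds for some fixed choice of signs, and substituting
the value of $\epsilon$ completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:feed}
Consider a Lagrangian learner and its worst case over instances.
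\begin{enumerate}
\item Let $1\le R\le T/16$ and $K\ge2\lceil\sqrt{T/R}\,\rceil$. If
$\Reg_I\le R$ for all intervals $I$, then
$\Vio_T=\Omega(T^{3/4}R^{-1/4}/\ln T)$.
\item Let $K=T$. If $\Vio_T=\widetilde O(\sqrt T)$, then
$\Reg_I=\widetilde\Omega(T)$ for some interval $I$.
\item Let $K=T$. If $\Reg_I=\widetilde O(\sqrt{|I|})$ for all intervals $I$,
then $\Vio_T=\widetilde\Omega(T^{2/3})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim take $L=\lceil\sqrt{RT}\,\rceil$. The second follows by
solving the first for $R$. For the third, if $\Reg_I\le C\sqrt{|I|}$ with
$C\ge1$, take $L=\lceil(CT)^{2/3}\rceil$ and $R=C\sqrt L$. \qed
\end{proof}

\subsection{A Matching Upper Bound}

The lower bound suggests an algorithm. A learner that charges a positive
multiplier while violating the constraint gains reward relative to every
feasible decision. Probing LEWA (Fig.~\ref{fig:alg}) records this gain in a
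counter $b$ and spends it at once on probes, rounds whose multiplier is so
large that $\y_t$ almost reveals $\cc_t$. The probes define an optimistic
feasible set $D$. The algorithm uses only $\y_t$ and $g_t$, so it is a
Lagrangian learner.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\begin{tabbing}
\quad\=\quad\=\kill
\textbf{Probing LEWA ($R$)}\\
set $\epsilon=(RT)^{-1/4}$, $\Lambda=\epsilon R$, and
$w_n=\sqrt{\ln(2KT^2)/(2n)}+1/T$\\
initialize: $\q=\one/K$, $\theta=1$, $b=0$, $n=0$, and $D=\Delta_K$\\
\textbf{iterate} $t=1,2,\dots,T$\\
\> Play $\p_t=\arg\min_{\p\in D}\KL(\p\|\q)$\\
\> \textbf{if} $b\ge1$ (probe)\\
\>\> Use $\lambda_t=T$, and set $b\leftarrow b-1$, $n\leftarrow n+1$\\
\>\> Let $\widehat\cc$ be the average of $\y_s/T$ over the $n$ probes so far\\
\>\> $D\leftarrow\{\p\in\Delta_K:\p^\top\widehat\cc+w_n\ge c_0\}$,
or $\Delta_K$ if this set is empty\\
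\> \textbf{else} (ordinary round)\\
\>\> Use $\lambda_t=\Lambda\theta$, and set $b\leftarrow b+\epsilon\lambda_t$\\
\>\> $\displaystyle\q\leftarrow\Big(1-\frac1T\Big)
\frac{\p_t\circ\exp(\y_t/R)}{\p_t^\top\exp(\y_t/R)}+\frac{\one}{KT}$\\
\>\> $\theta\leftarrow\min\{1,\ \theta(1+\epsilon(g_t-2\epsilon))+1/T\}$\\
\textbf{end iterate}
\end{tabbing}
\end{minipage}}
\caption{A Lagrangian learner with small regret on every interval}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:upper}
Let $T\ge64$ and $\sqrt T\le R\le T$. On every instance, Probing LEWA satisfies
\[
\max_I\Reg_I\le R(\ln(KT)+6),\qquad
\Vio_T=O\big(T^{3/4}R^{-1/4}\sqrt{\ln(KT)}\big).
\]
\end{theorem}

Appendix~\ref{app} contains the proof. With Corollary~\ref{cor:feed}, the
theorem shows that when $K\ge2\lceil T^{1/4}\rceil$ is polynomial in $T$, the
optimal violation at interval regret $\widetilde O(\sqrt T)$ is
$\widetilde\Theta(T^{5/8})$.

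\begin{remark}
A learner that sees $\rr_t$ and $\cc_t$ separately can set $\lambda_t=0$ and
update both $\q$ and $D$ in every round. This is essentially the algorithm
of~\cite{SKCMG}. With $R=\sqrt T$, inequality (\ref{eq:share}) below gives
regret $\widetilde O(\sqrt T)$ on every interval, and the violation is
$O(\sum_{n\le T}w_n)=\widetilde O(\sqrt T)$. The exponent $5/8$ is therefore
caused by merging the two vectors.
\end{remark}

\section{Conclusions and Future Works}

We determined two trade-offs between the regret $R\ge\sqrt T$ and the violation
$V$. For exponential weights with scheduled rates and arbitrary multipliers the
optimal curve is $RV^2=\Theta(T^2)$, and LEWA lies on it. For arbitrary
learners with Lagrangian feedback, polynomially many actions, and regret
measured on intervals, it is $RV^4=\widetilde\Theta(T^3)$.

Both lower bounds use adaptive rewards, and we do not know the answers for an
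oblivious adversary. They do not cover the variants of LEWA in~\cite{MYJ} that
average the constraint vectors or use bandit feedback. Theorem~\ref{thm:feed}
also does not cover a learner that hides a random multiplier from the
adversary. The exact logarithmic factors in the second trade-off remain open.

\begin{thebibliography}{99}
\bibitem{Agg} V. Aggarwal. Constrained online learning with noisy constraint
values. arXiv:2609.06921, 2026.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The
nonstochastic multiarmed bandit problem. SIAM J. Comput. 32, 2002.
\bibitem{BMV} H. Balasundaram, K. K. Mahendran, R. Vaze. Lower bound on the
cumulative constrained violation for the OGD+Projection algorithm for
constrained online convex optimization (COCO). arXiv:2607.10808, 2026.
\bibitem{BCC} M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough!
Bandits with general constraints through adaptive regret minimization.
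arXiv:2405.06575, 2024.
\bibitem{BCCF} M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond
primal-dual methods in bandits with stochastic and adversarial constraints.
arXiv:2405.16118, 2024.
\bibitem{CCK} M. Castiglioni, A. Celli, C. Kroer. Online learning under budget
and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.
\bibitem{Csi} I. Csisz\'ar. I-divergence geometry of probability distributions
and minimization problems. Ann. Probab. 3, 1975.
\bibitem{DGS} A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online
learning. ICML, 2015.
\bibitem{HS} E. Hazan, C. Seshadhri. Efficient learning algorithms for changing
environments. ICML, 2009.
\bibitem{HW} M. Herbster, M. Warmuth. Tracking the best expert. Machine
Learning 32, 1998.
\bibitem{JHA} R. Jenatton, J. Huang, C. Archambeau. Adaptive algorithms for
online convex optimization with long-term constraints. ICML, 2016.
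\bibitem{MYJ} M. Mahdavi, T. Yang, R. Jin. Efficient constrained regret
minimization. arXiv:1205.2265, 2012.
\bibitem{MTY} S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample
path constraints. JMLR 10, 2009.
\bibitem{RS} G. Ranade, A. Sahai. Control capacity. arXiv:1701.04187, 2017.
\bibitem{SV} A. Sinha, R. Vaze. Optimal algorithms for online convex
optimization with adversarial constraints. NeurIPS, 2024.
\bibitem{SCMG} F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Learning
adversarial MDPs with stochastic hard constraints. arXiv:2403.03672, 2024.
\bibitem{SKCMG} F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi,
N. Gatti. Truly adapting to adversarial constraints in constrained MABs.
arXiv:2602.14543, 2026.
\bibitem{WYN} X. Wei, H. Yu, M. Neely. Online primal-dual mirror descent under
stochastic constraints. arXiv:1908.00305, 2019.
\bibitem{YNW} H. Yu, M. Neely, X. Wei. Online convex optimization with
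stochastic constraints. NeurIPS, 2017.
\bibitem{YLL} K. Yu, J. Lee, D. Lee. Constrained online convex optimization
without Slater's condition. arXiv:2606.31480, 2026.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app}

Put $\rho=\epsilon\Lambda=\sqrt{R/T}\le1$, and note that
$\epsilon\le T^{-3/8}\le1/4$. Throughout the run $0<\theta\le1$ and
$0\le b<2$, and all entries of $\q$ are at least $1/(KT)$.

Whether a round is a probe is decided before $\cc_t$ is drawn. The probed
vectors therefore form an initial segment of an i.i.d.\ sequence. In a probe,
$\|\y_t/T-\cc_t\|_\infty\le1/T$. Let $G$ be the event that
$\|\widehat\cc-\cc\|_\infty\le w_n$ after every probe. Hoeffding's inequality
and a union bound give $\Pr(G)\ge1-1/T$. On $G$, the set $D$ always contains
every feasible decision. Also on $G$, a round preceded by exactly $n$ probes
has
\begin{equation}\label{eq:width}
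c_0-\p_t^\top\cc\le2w_n,\qquad\text{where } w_0=1 .
\end{equation}

\emph{Regret.} Fix a feasible $\p$ and an interval $I$. Let $J$ be the set of
ordinary rounds in $I$, and let $W=\sum_{t\in J}\lambda_t$. Suppose that $G$
holds. Since $\p\in D$ and $D$ is closed and convex, the Pythagorean
inequality~\cite{Csi} gives $\KL(\p\|\p_t)\le\KL(\p\|\q)$. Let $\q^+$ be the
value of $\q$ after an ordinary round. Hoeffding's lemma and
$-\ln(1-1/T)\le2/T$ give
\[
\KL(\p\|\q^+)\le\KL(\p\|\q)-\frac{(\p-\p_t)^\top\y_t}R
+\frac{(1+\lambda_t)^2}{8R^2}+\frac2T .
\]
Probes leave $\q$ unchanged, so this telescopes over $J$. Using
$0\le\KL(\p\|\q)\le\ln(KT)$, $\lambda_t\le\epsilon R$ and $T\le R^2$, we get
\begin{equation}\label{eq:share}
\sum_{t\in J}(\p-\p_t)^\top\y_t\le R(\ln(KT)+3)+\frac{\epsilon W}4 .
\end{equation}
The dual update satisfies
$\theta^+-\theta\le\epsilon\theta(g_t-2\epsilon)+1/T$. Summing over $J$ and
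multiplying by $\Lambda/\epsilon=R$ gives
\[
\sum_{t\in J}\lambda_tg_t\ge2\epsilon W-2R .
\]
Because $0\le b<2$, the interval contains at most $\epsilon W+2$ probes. Each
adds at most $1$ to the regret. Combining these facts with (\ref{eq:split}),
the terms in $W$ add up to $-3\epsilon W/4\le0$, and on $G$
\[
\sum_{t\in I}(\p-\p_t)^\top\rr_t+\sum_{t\in J}\lambda_t(\p^\top\cc_t-c_0)
\le R(\ln(KT)+5)+2 .
\]
Outside $G$ the left side is at most $T(1+\Lambda)$. Its second sum has
nonnegative expectation. Hence
\[
\Reg_I\le R(\ln(KT)+5)+3+\Lambda\le R(\ln(KT)+6).
\]

\emph{Violation.} Let $\theta_t$ be the value of $\theta$ used in an ordinary
round $t$, and put $\theta_t=1$ in a probe. With
$\bar g_t=c_0-\p_t^\top\cc$, write
\begin{equation}\label{eq:three}
\sum_t\bar g_t=\sum_t(1-\theta_t)g_t+\sum_t(1-\theta_t)(\bar g_t-g_t)
+\sum_t\theta_t\bar g_t .
\end{equation}

For the first sum, let $\phi(\theta)=\theta-\ln\theta$ and
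$z_t=\epsilon(g_t-2\epsilon)$, so that $|z_t|\le3\epsilon/2\le1/2$. The
function $\phi$ is convex with its minimum at $1$. Adding $1/T$ and then
capping at $1$ therefore cannot increase it. In an ordinary round,
\[
\phi(\theta^+)-\phi(\theta_t)\le\theta_tz_t-\ln(1+z_t)
\le-(1-\theta_t)z_t+z_t^2 .
\]
Since $\theta$ starts at the minimizer,
$\sum_t(1-\theta_t)z_t\le\frac94\epsilon^2T$. So the first sum in
(\ref{eq:three}) is at most $5\epsilon T$.

The second sum is a martingale with increments in $[-1,1]$. Its expected
absolute value is at most $\sqrt T$.

For the third sum, consider the rounds preceded by exactly $n$ probes. At most
one of them is a probe. The others increase $b$ by $\rho\theta_t$ each, and by
at most $2$ in total. So the weights $\theta_t$ of these rounds add up to at
most $3/\rho$. There are at most $\rho T$ probes, and $\rho T\ge1$. By
(\ref{eq:width}), on $G$ the third sum is at most
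\[
\frac6\rho\sum_{0\le n\le\rho T}w_n=O\Big(\sqrt{T\ln(KT)/\rho}\Big).
\]
Outside $G$ it is at most $T$, which contributes at most $1$ in expectation.
Since $\sqrt{T/\rho}=\epsilon T=T^{3/4}R^{-1/4}\ge\sqrt T$, the bound on the
violation follows. \qed

\end{document}
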